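\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PFA}{P_{\mathrm{FA}}}
\newcommand{\PMD}{P_{\mathrm{MD}}}
\title{How Many Correlation and Energy Measurements\\ Does It Take to Beat One?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Marciano and Merhav studied detectors that compare one combination of correlation and energy to a threshold. We ask what a receiver gains by computing $m$ arbitrary polynomials of degree at most two in its $n$ samples and combining them by an arbitrary rule, with unlimited precision. The signal is bounded and has a limiting empirical distribution. The noises are i.i.d.\ with finite cumulant-generating functions near the origin, and the background noise has a bounded, continuous, positive density whose tails are no lighter than Gaussian. For $m=o(n)$ we find the exact trade-off between the false-alarm and missed-detection exponents. It is attained by a single statistic, a correlation plus a weighted energy. By contrast, $m=\rho n$ measurements do strictly better for every $\rho>0$, provided that both exponents are positive and the log-likelihood ratio is not itself quadratic. The main tool is a new inequality. If two random vectors with bounded independent coordinates have the same means and variances and are observed in Gaussian noise, then every test based on $m$ quadratic measurements has total error probability at least $\exp\{-O(m\ln(en/m))\}$, for $m$ up to a constant fraction of $n$.
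\end{abstract}

\noindent{\bf Index terms:} hypothesis testing, error exponent, correlator bank, quadratic detector, non-Gaussian noise.

\section{Introduction}
Receivers with limited resources are often built from correlators and energy meters, even when the noise is not Gaussian and the likelihood-ratio test (LRT) has another form. Merhav \cite{M22} and Marciano and Merhav \cite{MM} analyzed such receivers for the hypotheses
\begin{align}
\mathcal H_0:&\quad Y_t=N_t, &t=1,\dots,n,\\
\mathcal H_1:&\quad Y_t=s_t+Z_t+N_t, &t=1,\dots,n,
\end{align}
where $s_t$ is a known signal, $N_t$ is background noise and $Z_t$ is signal-induced noise. In \cite{MM}, neither noise need be Gaussian. The statistic $\sum_t(w_tY_t+\gamma Y_t^2)$ is tuned there to maximize the missed-detection (MD) exponent for a prescribed false-alarm (FA) exponent.

The same components can produce many numbers instead of one: correlations with several templates, sub-band energies, periodogram values, or sample autocorrelations. Each is a polynomial of degree at most two in the samples, and a processor may combine them nonlinearly. We call such a receiver a \emph{bank}. A bank of $n$ correlators recovers all the samples and can perform the LRT. How large must a bank be before it improves on a single statistic?

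Counting dimensions does not answer this. If the samples take finitely many values, one correlator with generic weights already determines all of them. For continuous noise, a converse must still cover all cross terms $Y_tY_u$, coefficients of widely different sizes, algebraic relations among the outputs, and decision regions with no regularity.

The closest earlier work is of three kinds. The first concerns a single statistic. Picinbono and Duvaut \cite{PD} optimized linear-quadratic detectors under the deflection criterion, and Unnikrishnan \emph{et al.} \cite{UHM} related the exponents of additive statistics to divergence minimization under moment constraints \cite{Cs}. We use the same duality. The second concerns linear measurements. It includes error exponents for linearly compressed Gaussian sources \cite{BJR}, the optimality of truncation among binary linear sketches \cite{CGT}, and the inequality of Zamir and Feder \cite{ZF}, which bounds the divergence from Gaussianity of a linear image of independent variables.

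The third kind consists of lower bounds against polynomials. Diakonikolas \emph{et al.} \cite{DKLP} treat the sign of one polynomial in non-Gaussian component analysis. Hsieh \emph{et al.} \cite{HKK} treat arbitrary functions of low-degree \emph{symmetric} polynomials of noisy data whose moments nearly match Gaussian ones up to polylogarithmic order. Our question requires arbitrary quadratic maps with almost linearly many outputs, two non-Gaussian laws, and only two matching moments. To our knowledge, no earlier bound covers this case.

Under the assumptions of Section \ref{sec2}, which allow Gaussian noise, Laplace noise and noise with a Gaussian component, but not bounded noise, we prove the following.
\begin{enumerate}
\item A bank of $o(n)$ quadratic measurements has no better exponents than one statistic $\sum_t(w_tY_t+\gamma_tY_t^2)$, with $w_t$ and $\gamma_t$ determined by $s_t$. A bank of $o(n)$ correlators has no better exponents than one correlator (Theorem \ref{main}). This remains true when the signal is optimized under peak and power constraints (Corollary \ref{joint}).
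\item The condition $m=o(n)$ is sharp. If the exponents are positive and the log-likelihood ratio is not already of the allowed degree, $\rho n$ measurements raise the MD exponent by at least a constant times $\rho$ (Theorem \ref{sharp}).
\item The converse rests on a finite-length lower bound on the overlap between the images of two smoothed product measures under a quadratic map (Theorem \ref{overlap}). The bound does not depend on the coefficients of the map, and its exponent is tight up to a logarithmic factor.
\end{enumerate}

Section \ref{sec2} sets up the problem. Section \ref{sec3} derives the optimal exponents from the overlap inequality, which is proved in Section \ref{sec4}. Section \ref{sec5} lists open questions, and the Appendix contains four lemmas.

\section{Problem Formulation and Preliminaries}\label{sec2}
The sequences $\{N_t\}$ and $\{Z_t\}$ are independent of each other and consist of i.i.d.\ copies of random variables $N$ and $Z$. Put $V=N+Z$. We do not need symmetric noise. Our assumptions are:
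\begin{enumerate}
\item[A1.] $\E e^{xN}$ and $\E e^{xZ}$ are finite for $x$ near $0$.
\item[A2.] $N$ has a bounded continuous density with $f_N(y)\ge e^{-c_0(1+y^2)}$ for some $c_0>0$.
\item[A3.] The signal, which may depend on $n$, satisfies $|s_t|\le s_{\max}$, and its empirical distribution converges weakly to the law of a random variable $S$.
\end{enumerate}
The density $f_V(y)=\E f_N(y-Z)$ also satisfies A2, with another constant. We write $f_s(y)=f_V(y-s)$.

A \emph{bank of degree $k\in\{1,2\}$ and size $m$} consists of a map $p:\R^n\to\R^m$, whose components are polynomials of degree at most $k$, and a Borel function $\phi:\R^m\to[0,1]$. It rejects $\mathcal H_0$ with probability $\phi(p(Y))$, so that
\[
\PFA=\E[\phi(p(Y))\mid\mathcal H_0],\qquad \PMD=\E[1-\phi(p(Y))\mid\mathcal H_1].
\]
Both $p$ and $\phi$ may depend on $n$, the signal and the noise laws.

For a function $T:\R\to\R$ and $\kappa>0$, let
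\begin{equation}
\Psi(T;s,\kappa)=-\kappa\ln\E e^{T(N)/\kappa}-\ln\E e^{-T(s+V)}\in[-\infty,\infty).
\end{equation}
Let $\psi_2(s,\kappa)$ be its supremum over $T(y)=wy+\gamma y^2$ with $w,\gamma\in\R$, and let $\psi_1(s,\kappa)$ be the supremum with $\gamma=0$. Both are nonnegative, since $T=0$ is allowed. For a prescribed FA exponent $E_0>0$, define
\begin{equation}\label{Estar}
E_k^*(E_0)=\sup_{\kappa>0}\big\{\E\psi_k(S,\kappa)-\kappa E_0\big\}\ge0 .
\end{equation}
Here $\kappa$ plays the role of the ratio of the two Chernoff parameters in \cite{MM}.

Call $(q_0,q_1)$ a \emph{matched pair} if $q_0$ and $q_1$ are bounded, compactly supported probability densities with the same first $k$ moments. Lemma \ref{dual} shows that the supremum defining $\psi_k$ is attained, that $\psi_k$ is continuous in $s$, and that
\begin{equation}\label{duality}
\psi_k(s,\kappa)=\inf_{\text{matched }(q_0,q_1)}\big\{\kappa D(q_0\|f_N)+D(q_1\|f_s)\big\},
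\end{equation}
where $D$ is the Kullback--Leibler divergence.

\section{Banks of Correlators and Quadratic Detectors}\label{sec3}
\subsection{Optimal Bank for a Given Signal}
\begin{theorem}\label{main}
Assume A1--A3, and let $k\in\{1,2\}$ and $E_0>0$. Every sequence of banks of degree $k$ and size $m=o(n)$ with $\liminf_n-\frac1n\ln\PFA\ge E_0$ satisfies
\[
\limsup_{n\to\infty}-\frac1n\ln\PMD\le E^*_k(E_0).
\]
The bound is attained, with $\PFA\le e^{-nE_0}$, by comparing a single statistic
\begin{equation}\label{single}
\sum_{t=1}^n\big[w(s_t)Y_t+\gamma(s_t)Y_t^2\big]
\end{equation}
to a threshold, where $\gamma\equiv0$ if $k=1$.
\end{theorem}

\begin{proof}
An \emph{assignment} is a partition of $[-s_{\max},s_{\max}]$ into finitely many intervals, whose dividing points are not atoms of $S$, together with a matched pair for each interval. Write $(q_{0,s},q_{1,s})$ for the pair assigned to $s$, and put
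\[
D_0=\E D(q_{0,S}\|f_N),\qquad D_1=\E D(q_{1,S}\|f_S).
\]

\emph{Step 1: if $D_0<E_0$, the MD exponent is at most $D_1$.}
Fix $\delta>0$ with $D_0+2\delta<E_0$. Convolve every density in the assignment with $\mathcal N(0,\sigma^2)$. This does not decrease differential entropy. The cross-entropies converge as $\sigma\to0$, by dominated convergence, because $\ln f_N$ and $\ln f_s$ are continuous and $O(1+y^2)$ uniformly in $s$. We may therefore fix $\sigma>0$ so that each $D_i$ grows by at most $\delta$.

Let $Q_i$ be the product over $t$ of the smoothed densities $q_{i,s_t}$. Let $P_i$ be the law of $Y$ under $\mathcal H_i$, and let $\Lambda_i=\ln(dQ_i/dP_i)$. By A3, $\lim_n\frac1n\E_{Q_i}\Lambda_i\le D_i+\delta$. Under $Q_i$, the terms of $\Lambda_i$ are independent and $O(1+Y_t^2)$, hence uniformly sub-exponential. Bernstein's inequality gives $Q_i\{\Lambda_i>n(D_i+2\delta)\}\le e^{-cn}$ for some $c>0$ and all large $n$. Consequently,
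\begin{align}
\E_{Q_0}\phi(p(Y))&\le e^{n(D_0+2\delta)}\PFA+e^{-cn},\label{c0}\\
\E_{Q_1}[1-\phi(p(Y))]&\le e^{n(D_1+2\delta)}\PMD+e^{-cn}.\label{c1}
\end{align}
Theorem \ref{overlap} below applies to $Y/\sigma$ under $Q_0$ and $Q_1$. Since $m\ln(en/m)=o(n)$, it shows that the two left-hand sides add up to at least $e^{-o(n)}$. The right-hand side of \eqref{c0} is exponentially small. Hence \eqref{c1} gives $\PMD\ge e^{-n(D_1+2\delta)-o(n)}$, and we let $\delta\to0$.

\emph{Step 2: optimizing the assignment.}
The points of $\R^2$ that dominate $(D_0,D_1)$ for some assignment form a convex set, as one sees by refining partitions and mixing densities. Taking $q_0=q_1$ to be a normalized truncation of $f_N$ makes $D_0$ arbitrarily small. Lagrange duality therefore gives
\begin{equation}\label{lag}
\inf\{D_1:D_0<E_0\}=\max_{\kappa\ge0}\big\{\inf(D_1+\kappa D_0)-\kappa E_0\big\},
\end{equation}
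where both infima are over assignments.

For $\kappa>0$, the inner infimum is at least $\E\psi_k(S,\kappa)$ by \eqref{duality}. Conversely, a pair that is within $\delta$ of optimal in \eqref{duality} at $s$ is within $2\delta$ of optimal near $s$, by continuity. By compactness, some assignment is within $2\delta$ of optimal everywhere. The inner infimum thus equals $\E\psi_k(S,\kappa)$. For $\kappa=0$ it is zero, by the same argument with $q_0=q_1$ a normalized truncation of $f_s$. So \eqref{lag} equals $E_k^*(E_0)$, which proves the converse. It also follows that the supremum in \eqref{Estar} is attained whenever it is positive.

\emph{Step 3: achievability.}
Let $T_1,\dots,T_n$ be functions with $\Psi(T_t;s_t,\kappa)$ finite. Reject $\mathcal H_0$ when
\[
\sum_tT_t(Y_t)\ge\kappa nE_0+\kappa\sum_t\ln\E e^{T_t(N)/\kappa}.
\]
As in \cite{MM}, two Chernoff bounds give
\begin{equation}\label{chern}
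\PFA\le e^{-nE_0},\qquad \PMD\le\exp\Big\{n\kappa E_0-\sum_t\Psi(T_t;s_t,\kappa)\Big\}.
\end{equation}
If $E_k^*(E_0)>0$, let $\kappa$ attain \eqref{Estar} and let $T_t$ attain $\psi_k(s_t,\kappa)$. Then A3 and the continuity of $\psi_k$ finish the proof. If $E_k^*(E_0)=0$, the test that always accepts $\mathcal H_0$ suffices.
\end{proof}

Some assumption like A2 is necessary. Finite-valued noise was mentioned in the Introduction, and a density alone is not enough either. If $s_t=0$, $N$ is uniform on $[-1,1]$ and $Z=\pm3$ with equal probabilities, then $E_1^*=0$ by Jensen's inequality, yet the single measurement $Y_1$ identifies the hypothesis.

The next result shows that the range $m=o(n)$ cannot be enlarged.

\begin{theorem}\label{sharp}
Assume A1--A3, $E_0>0$ and $E_k^*(E_0)>0$. Suppose that, with positive probability, $\ln(f_S/f_N)$ is not a polynomial of degree at most $k$. Then there is $c>0$ such that, for every $\rho\in(0,1]$, some banks of degree $k$ and size at most $\rho n$ satisfy
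\[
\PFA\le e^{-nE_0},\qquad \liminf_{n\to\infty}-\frac1n\ln\PMD\ge E_k^*(E_0)+c\rho .
\]
\end{theorem}

\begin{proof}
Let $\kappa$ attain \eqref{Estar}. By H\"older's inequality, every $T$ satisfies
\[
\Psi(T;s,\kappa)\le\psi_\infty(s,\kappa):=-(1+\kappa)\ln\int f_N^{\kappa/(1+\kappa)}f_s^{1/(1+\kappa)}\,dy,
\]
with equality exactly when $T$ differs from $\frac{\kappa}{1+\kappa}\ln(f_s/f_N)$ by a constant almost everywhere. The function $\psi_\infty$ is continuous in $s$ because translation is continuous in $L^{1+\kappa}$. Since $\psi_k$ is attained, the gap $\psi_\infty-\psi_k$ is positive wherever $\ln(f_s/f_N)$ is not a polynomial of degree at most $k$. Its mean $c$ under the law of $S$ is therefore positive.

Let the bank output the $\lfloor\rho n\rfloor-1$ samples with the largest gaps, together with the sum \eqref{single} over the remaining samples. Use the function attaining $\psi_\infty$ on the selected samples, and apply \eqref{chern}.
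\end{proof}

\noindent\textbf{Example 1.} Let $N$ and $Z$ be symmetric, and let $s_t=\pm s$. If $T(y)$ is optimal for $s$, then $T(-y)$ is optimal for $-s$. Thus \eqref{single} has $w_t\propto s_t$ and a constant $\gamma$. For constant-envelope signals, the detector of \cite{MM}, with $\gamma$ allowed to have either sign, is therefore optimal among all quadratic banks of size $o(n)$.

\medskip
\noindent\textbf{Example 2.} Suppose that $\E e^{\gamma N^2}=\infty$ for all $\gamma>0$, as for the Laplace noise considered in \cite{MM}. The first expectation in $\Psi$ is then infinite for $\gamma>0$, and the second is infinite for $\gamma<0$. Hence $E_2^*=E_1^*$: no processing of $o(n)$ quadratic measurements improves on one correlator.

For instance, let $f_N(y)=\frac12e^{-|y|}$, $Z=0$ and $s_t=\pm2$. Put
\[
E^\circ=\max_{|w|<1}\{w+\ln(1-w^2)\}=\sqrt2-1+\ln(2\sqrt2-2)\approx0.226 .
\]
Then $\psi_1(\pm2,\kappa)\le(1+\kappa)E^\circ$, with equality at $\kappa=1$, so $E_2^*(E^\circ)=E^\circ$. The best common value of the two exponents is thus about $0.226$ for sublinear banks, whereas the LRT attains the Chernoff information $1-\ln2\approx0.307$.

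\subsection{Joint Optimization of the Signal and the Bank}
Now let the signal be free, subject to $|s_t|\le s_{\max}$ and $\frac1n\sum_ts_t^2\le P_s$. The reduction to two levels below is a convexity argument of the kind used in \cite{M22,MM}.

\begin{corollary}\label{joint}
Assume A1 and A2. At FA exponent $E_0>0$, the supremum of the MD exponent over these signals and all banks of degree $k$ and size $o(n)$ is
\[
\sup_{\kappa>0}\ \max_S\ \big\{\E\psi_k(S,\kappa)-\kappa E_0\big\},
\]
where $S$ takes at most two values in $[-s_{\max},s_{\max}]$ and $\E S^2\le P_s$. It is approached by two-level signals and the single statistic \eqref{single}.
\end{corollary}

\begin{proof}
Pass to a subsequence along which the upper limit of $-\frac1n\ln\PMD$ is attained and the empirical distributions converge. The proof of Theorem \ref{main} applies along it, and the limit $S$ satisfies $\E S^2\le P_s$. For each $\kappa$, the point $(\E S^2,\E\psi_k(S,\kappa))$ lies in the convex hull of a compact connected planar curve. By the Fenchel--Carath\'eodory theorem, it is a convex combination of two points of the curve. Achievability follows from Theorem \ref{main}, with the frequencies of the two levels rounded in favor of the smaller magnitude.
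\end{proof}

\section{An Overlap Inequality for Quadratic Measurements}\label{sec4}
From here on, $G,G',G_1,G_2$ denote standard Gaussian vectors in $\R^n$, and $|\cdot|$ is the Euclidean norm.

\begin{theorem}\label{overlap}
For every $L\ge1$ there is a constant $C$ with the following property. Let $k\in\{1,2\}$ and $1\le m\le n/C$. Let $U$ and $U'$ be random vectors in $[-L,L]^n$, each with independent coordinates, such that $U_t$ and $U_t'$ have the same first $k$ moments for every $t$. Put $X=U+G$ and $X'=U'+G'$, where $U,U',G,G'$ are independent. Then every bank of degree $k$ and size $m$ satisfies
\begin{equation}\label{ov}
\E\phi(p(X))+\E[1-\phi(p(X'))]\ge\exp\{-Cm\ln(en/m)\}.
\end{equation}
\end{theorem}

The exponent is tight up to the logarithm. If $U$ and $U'$ are i.i.d.\ with different laws, the first $m$ coordinates give an error that is exponentially small in $m$.

The case $k=1$ is elementary. There $p(y)$ is a function of $Ay$, where $A$ has at most $m$ orthonormal rows. By convexity, the divergence between the laws of $AX$ and $AX'$ is at most $\frac12\E|A(U-U')|^2\le L^2m$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Ts} then bounds the left-hand side of \eqref{ov} below by $\frac12e^{-L^2m}$.

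For $k=2$ the Gaussian noise is no longer additive at the output. We instead estimate a weighted density of $p(X)-p(X')$ at zero. By polarization, this difference is affine in each of $X+X'$ and $X-X'$ when the other is fixed. We change their laws one at a time while preserving conditional means, in the manner of a bi-martingale \cite{AH}. The weight is built from a Jacobian minor, and it suppresses the singularities of $p$.

Put $r=m/n$ and $\Delta=m\ln(en/m)$. We write $\alpha\lesssim\beta$ if $\alpha\le e^{C\Delta}\beta$ with $C$ depending only on $L$, and $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$. Throughout, $r$ is below a small constant depending on $L$. Set
\[
\ell=\sqrt2L,\qquad \tau_0=1+\ell^2,\qquad \theta=\frac1{2\tau_0-1}.
\]
For $\varepsilon>0$, let $K_\tau$ be the density of $\mathcal N(0,\tau\varepsilon^2I_m)$. No implied constant will depend on $\varepsilon$. The proof uses Lemmas \ref{flat}--\ref{bezout} of the Appendix.

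\begin{proof}[Proof of Theorem \ref{overlap} for $k=2$]
\emph{Step 0: normalization.}
By approximation in $L^1$ of the sum of the two output laws, we may assume that $\phi$ is continuous. Let $J(y)$ be the $m\times n$ Jacobian matrix of $p$. Its entries are affine, so its $m\times m$ minors have degree at most $m$. We may assume that some minor is not identically zero. Indeed, this holds for $p(y)+\delta(y_1,\dots,y_m)$ for all small $\delta>0$, and \eqref{ov} passes to the limit $\delta\to0$. Let $R$ be the minor with the largest value of $\E R(G)^2$. Rescale $p$, and the argument of $\phi$, so that $\E R(G)^2=1$.

Introduce the rotated vectors
\[
M=\frac{X+X'}{\sqrt2}=a+G_1,\qquad H=\frac{X-X'}{\sqrt2}=b+G_2,
\]
where $a=(U+U')/\sqrt2$ and $b=(U-U')/\sqrt2$. Here $(a,b)$, $G_1$ and $G_2$ are independent. The pairs $(a_t,b_t)\in[-\ell,\ell]^2$ are independent over $t$, and the moment conditions say that
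\begin{equation}\label{mom}
\E b_t=0,\qquad \E a_tb_t=0 .
\end{equation}
Because $p$ is quadratic,
\[
p(X)-p(X')=\sqrt2\,J(M/\sqrt2)\,H=:B(M,H).
\]
The map $B$ is linear in $H$ and affine in $M$. Define
\[
F(M,H)=R\Big(\frac{M+H}{\sqrt2}\Big)R\Big(\frac{M-H}{\sqrt2}\Big),\qquad
\Omega=\E\big[F(M,H)^2K_1(B(M,H))\big].
\]
The polynomial $F$ has degree at most $2m$. Steps 1 and 2 show that $\Omega\gtrsim1$ for all small $\varepsilon$.

\emph{Step 1: a lower bound for a modified law.}
Given $(a,b)$, draw $a_t^*\in\{-\ell,\ell\}$, independently over $t$ and independently of $G_1,G_2$, with
\[
\Pr\{a_t^*=\pm\ell\mid a,b\}=\tfrac12(1\pm a_t/\ell).
\]
By \eqref{mom}, $\E[b_t\mathbf 1\{a^*_t=\pm\ell\}]=\frac12\E[b_t(1\pm a_t/\ell)]=0$. Hence
\begin{equation}\label{two}
\E[b\mid a^*]=0,\qquad \E[a^*\mid b]=\E[a\mid b].
\end{equation}
Let $\Omega^*$ be defined like $\Omega$, with $M^*=a^*+G_1$ in place of $M$. Put $x=M^*/\sqrt2$.

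Condition on $a^*$ and $G_1$. Then $b$ has independent centered coordinates, $B(M^*,\cdot)$ is the linear map $\sqrt2J(x)$, and $F(M^*,0)=R(x)^2$. Parts (i) and (iii) of Lemma \ref{affine}, followed by two applications of the Cauchy--Schwarz inequality, give
\[
\Omega^*\gtrsim\E\frac{R(x)^4}{\det(2J(x)J(x)^T+\varepsilon^2I)^{1/2}}
\ge\frac{(\E R(x)^2)^2}{\big(\E\det(2J(x)J(x)^T+\varepsilon^2I)\big)^{1/2}} .
\]
Apply Lemma \ref{flat}(b) conditionally on $a^*$. It gives $\E R(x)^2\asymp1$ and, by the choice of $R$, a mean square $\lesssim1$ for every other minor at $x$. By the Cauchy--Binet formula, $\E\det(J(x)J(x)^T)\lesssim\binom nm\le e^\Delta$. Therefore
\begin{equation}\label{star}
\Omega^*\gtrsim1\quad\text{for all sufficiently small }\varepsilon .
\end{equation}

\emph{Step 2: return to the original law.}
Now condition on $b$ and $G_2$. By \eqref{two}, $a$ and $a^*$ have the same conditional mean $\bar a$, and each has conditionally independent coordinates. For $u\in\R^n$, put
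\[
z_\tau(u)=\E_G\big[F(u+\sqrt\tau G,H)^2K_\tau(B(u+\sqrt\tau G,H))\big].
\]
Since $B(\cdot,H)$ is affine, Lemma \ref{affine} applies. Use part (i) for $a$ and part (ii) for $a^*$. Averaging over $(b,G_2)$, with H\"older's inequality in the second case, yields
\begin{equation}\label{hold}
\Omega\gtrsim\E z_1(\bar a),\qquad
\Omega^*\lesssim\big(\E z_1(\bar a)\big)^\theta\big(\E z_{2\tau_0}(\bar a)\big)^{1-\theta}.
\end{equation}

We claim that $\E z_\tau(\bar a)\lesssim1$ for $\tau=2\tau_0$. This quantity equals
\[
\E\big[R(X_+)^2R(X_-)^2K_\tau(p(X_+)-p(X_-))\big],\qquad
X_\pm=\frac{\bar a+\sqrt\tau G_1\pm(b+G_2)}{\sqrt2}.
\]
Given $b$, the vectors $X_\pm$ are jointly Gaussian, with means in $[-2L,2L]^n$, covariances $\frac{\tau+1}2I$ and cross-covariance $\frac{\tau-1}2I$. Given also $X_-$, the law of $X_+$ is thus $\mathcal N(u,vI)$, with $v=2\tau/(\tau+1)\in[1,2]$ and $|u|\le|X_-|+4L\sqrt n$. Lemma \ref{bezout} and then Lemma \ref{flat}(a) give
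\[
\E z_\tau(\bar a)\lesssim\E\big[R(X_-)^2e^{2r|X_-|^2}\big]\lesssim\E e^{3r|X_-|^2}\lesssim1 .
\]
This proves the claim. Together with \eqref{star} and \eqref{hold}, it gives $\Omega\gtrsim1$.

\emph{Step 3: passing to error probabilities.}
For $y\in\R^m$, let
\[
g(y)=\E\big[R(X)^2K_{1/2}(y-p(X))\big],
\]
and define $g'$ in the same way from $X'$. Since $X$ and $X'$ are independent and $K_{1/2}*K_{1/2}=K_1$, we have $\Omega=\int gg'$. Lemma \ref{bezout}, applied conditionally on $U$ or $U'$, gives $g,g'\lesssim1$ everywhere. Hence
\[
1\lesssim\int\phi\,gg'+\int(1-\phi)\,gg'\lesssim\int\phi\,g+\int(1-\phi)\,g'.
\]
Let $\xi$ be an independent vector with density $K_{1/2}$. By the Cauchy--Schwarz inequality and Lemma \ref{flat}(b),
\[
\int\phi\,g=\E\big[R(X)^2\phi(p(X)+\xi)\big]\lesssim\big(\E\phi(p(X)+\xi)\big)^{1/2},
\]
and the other integral is bounded in the same way. Thus
\[
\E\phi(p(X)+\xi)+\E[1-\phi(p(X')+\xi)]\gtrsim1 .
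\]
Letting $\varepsilon\to0$ and using the continuity of $\phi$ proves \eqref{ov}.
\end{proof}

\section{Conclusion and Future Directions}\label{sec5}
Under A1--A3, one correlation plus one weighted energy attains the best error exponents available from any $o(n)$ measurements of degree two. In the nondegenerate cases of Theorem \ref{sharp}, the number of measurements needed to do better is exactly of order $n$.

Three questions remain open. The first is the exact exponent for $m=\rho n$, for which Theorem \ref{sharp} gives only a lower bound. The second is whether A2 can be weakened to cover bounded noise with overlapping supports, such as the uniform noise in Examples 3 and 4 of \cite{MM}. Our theorems cover that noise only after an independent Gaussian component, however small, is added. The third is whether Theorem \ref{overlap} holds for degree $k\ge3$ with $k$ matching moments. The proof above does not extend, because $p(X)-p(X')$ is then no longer separately affine.

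\appendix
\section{Appendix}
\begin{lemma}\label{dual}
Under A1 and A2, the identity \eqref{duality} holds, the supremum defining $\psi_k(s,\kappa)$ is finite and attained, and $\psi_k$ is continuous in $s$.
\end{lemma}
\begin{proof}
For $\zeta\in\R^k$, let $\nu(\zeta)$ be the infimum of $\kappa D(q_0\|f_N)+D(q_1\|f_s)$ over bounded, compactly supported densities with $\int y^j(q_1-q_0)\,dy=\zeta_j$ for $1\le j\le k$. The function $\nu$ is convex and nonnegative. It is finite everywhere, since two uniform densities realize any $\zeta$.

For a positive continuous density $f$ and a continuous function $h$,
\[
\inf_q\Big\{D(q\|f)-\int hq\Big\}=-\ln\int fe^h,
\]
where $q$ ranges over the same class. Jensen's inequality gives one direction, and normalized truncations of $fe^h$ give the other. Thus, if $T$ has coefficient vector $\beta\in\R^k$,
\[
\Psi(T;s,\kappa)=\inf_\zeta\{\nu(\zeta)+\langle\beta,\zeta\rangle\}\le\nu(0).
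\]
Equality holds when $-\beta$ is a subgradient of $\nu$ at $0$. This proves \eqref{duality} and attainment.

By \eqref{duality}, $\psi_k$ is an infimum of continuous functions of $s$, so it is upper semicontinuous. For lower semicontinuity, let $T$ be optimal at $s_0$ and let $0<\delta<1$. Jensen's and H\"older's inequalities give
\[
\Psi((1-\delta)T;s,\kappa)\ge(1-\delta)\psi_k(s_0,\kappa)
-\delta\ln\E\exp\Big\{\tfrac{1-\delta}{\delta}\big[T(s_0+V)-T(s+V)\big]\Big\}.
\]
The expression in square brackets is affine in $V$, with coefficients that vanish as $s\to s_0$. By A1, the last term tends to zero. Now let $\delta\to0$.
\end{proof}

The remaining lemmas use the notation of Section \ref{sec4}.

\begin{lemma}\label{flat}
Let $F$ be a polynomial of degree at most $2m$ on $\R^n$.
\begin{enumerate}
\item[(a)] $F(x)^2\le e^{2\Delta+r|x|^2}\,\E F(G)^2$ for all $x$.
\item[(b)] If $|u|^2\le C_1n$ and $1/C_1\le\tau\le C_1$, where $C_1$ depends only on $L$, then
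\[
\E F(u+\sqrt\tau G)^2\asymp\E F(G)^2,\qquad \E F(u+\sqrt\tau G)^4\lesssim\big(\E F(G)^2\big)^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Expand $F$ in the orthonormal Hermite polynomials $h_\alpha$. The Cauchy--Schwarz inequality and Mehler's formula give
\[
F(x)^2\le\E F(G)^2\cdot r^{-2m}\sum_\alpha r^{\deg h_\alpha}h_\alpha(x)^2
=\E F(G)^2\cdot r^{-2m}(1-r^2)^{-n/2}e^{r|x|^2/(1+r)} .
\]
For $r\le\frac12$ we have $(1-r^2)^{-n/2}\le e^m$, and (a) follows. By (a), for $j=1,2$,
\[
\E F(u+\sqrt\tau G)^{2j}\le e^{2j\Delta+2jr|u|^2}(1-4jr\tau)^{-n/2}\big(\E F(G)^2\big)^j\lesssim\big(\E F(G)^2\big)^j .
\]
For the reverse inequality when $j=1$, apply this bound to $x\mapsto F(u+\sqrt\tau x)$, with shift $-u/\sqrt\tau$ and variance $1/\tau$.
\end{proof}

\begin{lemma}\label{affine}
Let $F$ be a polynomial of degree at most $2m$ on $\R^n$, let $A\in\R^{m\times n}$ and $c\in\R^m$, and put
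\[
z_\tau(u)=\E\big[F(u+\sqrt\tau G)^2K_\tau\big(A(u+\sqrt\tau G)+c\big)\big].
\]
If a random vector $a$ has independent coordinates in $[-\ell,\ell]$ and mean $\bar a$, then:
\begin{enumerate}
\item[(i)] $\E z_1(a)\gtrsim z_1(\bar a)$;
\item[(ii)] $\E z_1(a)\lesssim z_1(\bar a)^\theta\,z_{2\tau_0}(\bar a)^{1-\theta}$;
\item[(iii)] if $A\bar a+c=0$, then $z_1(\bar a)\gtrsim F(\bar a)^2\det(AA^T+\varepsilon^2I)^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Gamma=AA^T+\varepsilon^2I$ and $\Sigma=(I+A^TA/\varepsilon^2)^{-1}$, and let
\[
d(u)=\Gamma^{-1/2}(Au+c),\qquad \mu(u)=\Sigma(u-A^Tc/\varepsilon^2).
\]
Completing the square gives
\[
z_\tau(u)=(2\pi\tau)^{-m/2}(\det\Gamma)^{-1/2}e^{-|d(u)|^2/(2\tau)}\,
\E F\big(\mu(u)+\sqrt\tau\,\Sigma^{1/2}G\big)^2 .
\]
For $u\in[-\ell,\ell]^n$ we have $\mu(u)=\mu(\bar a)+\Sigma^{1/2}u'$, where $u'=\Sigma^{1/2}(u-\bar a)$. Since $\Sigma\preceq I$, $|u'|^2\le4\ell^2n$. Apply Lemma \ref{flat}(b) to $\tilde F(x)=F(\mu(\bar a)+\Sigma^{1/2}x)$. Uniformly for such $u$ and $1\le\tau\le2\tau_0$, this gives
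\begin{equation}\label{zform}
z_\tau(u)\asymp\omega\,e^{-|d(u)|^2/(2\tau)},\qquad \omega=(\det\Gamma)^{-1/2}\,\E\tilde F(G)^2 .
\end{equation}

Write $\bar d=d(\bar a)$. The matrix $\Gamma^{-1/2}A$ has $m$ rows and operator norm at most one, so $\E|d(a)|^2\le|\bar d|^2+\ell^2m$. Jensen's inequality and \eqref{zform} give (i).

For (ii), use $-\frac12|d(a)|^2\le-\langle d(a),\bar d\rangle/\tau_0+|\bar d|^2/(2\tau_0^2)$ and Hoeffding's lemma to get
\[
\E e^{-|d(a)|^2/2}\le\exp\Big\{-\frac{|\bar d|^2}{\tau_0}+\frac{(1+\ell^2)|\bar d|^2}{2\tau_0^2}\Big\}=e^{-|\bar d|^2/(2\tau_0)}.
\]
Since $1/\tau_0=\theta+(1-\theta)/(2\tau_0)$, part (ii) follows from \eqref{zform}.

In (iii), $\bar d=0$ and $\mu(\bar a)=\bar a$. Apply Lemma \ref{flat}(a) to $\tilde F$ at $x=0$, and use \eqref{zform}.
\end{proof}

\begin{lemma}\label{bezout}
Let $p:\R^n\to\R^m$ have degree at most two, and let $R$ be an $m\times m$ minor of its Jacobian with $\E R(G)^2=1$. For every probability density $K$ on $\R^m$, every $u\in\R^n$ and every $v\in[1,2]$,
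\[
\E\big[R(u+\sqrt vG)^2K(p(u+\sqrt vG))\big]\lesssim e^{r|u|^2}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal I$ be the set of columns defining $R$, and fix the coordinates outside $\mathcal I$. By B\'ezout's inequality, $m$ equations of degree at most two in $m$ unknowns have at most $2^m$ solutions at which their Jacobian determinant is nonzero. The change-of-variables formula with multiplicities therefore gives
\begin{equation}\label{area}
\int_{\R^m}|R(x)|\,K(p(x))\,dx_{\mathcal I}\le2^m .
\end{equation}
By Lemma \ref{flat}(a), the remaining factor satisfies $|R(x)|\le e^{\Delta+r|u|^2+r|x-u|^2}$. The density of $\mathcal N(u,vI)$ multiplied by $e^{r|x-u|^2}$ equals $(1-2rv)^{-n/2}\lesssim1$ times the density of $\mathcal N(u,v'I)$, where $v'=v/(1-2rv)\ge1$. In the latter density, the factors with indices in $\mathcal I$ are at most one. Drop them, apply \eqref{area}, and integrate over the other coordinates.
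\end{proof}

\end{document}
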